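# A Short Proof of the Parameterized Complexity Classification of Caching in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The network caching problem asks for a placement of contents in caches of bounded capacity that maximizes the cache hit rate. Ganian, Mc Inerney, and Tsigkari classified its parameterized complexity for unit, unary, and binary content sizes. We give a short, elementary proof of their classification. Its upper bounds come from two encodings into one longest-path problem, and its lower bounds from two gadget-free constructions. The main step is to cut the caches into slots independently of which contents will fill them. With one further pigeonhole argument, this step also gives fixed-parameter tractability by the number of users plus the maximum capacity and, for unit sizes, reproves the tractability theorem of Pintér and Stangl without integer programming algorithms.

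## 1 Introduction

Content delivery networks reduce traffic by storing contents near the users who are expected to request them. When a user can reach several caches, these caches have to be filled jointly. Shanmugam et al. (2013) modeled this task on a bipartite graph and proved it NP-hard.

Parameterized complexity gives a finer picture. A problem with input $I$ and parameter $k$ is *fixed-parameter tractable* (FPT) if it can be solved in time $f(k)\cdot|I|^{O(1)}$ for a computable $f$, and it is XP if it can be solved in time $|I|^{f(k)}$. Under the usual assumptions, W[1]-hardness excludes the former, and NP-hardness for constant $k$ excludes both.

The main result of Ganian et al. (2025) is a classification of three variants of caching under combinations of six parameters, restated below as Theorem 1. They supplemented it with hardness results for restricted networks and with a proof that six unresolved unit-size cases are interreducible. Pintér and Stangl (2026) then showed that these six cases are FPT, using an algorithm for $n$-fold integer programming as a black box. Their work does not treat variable content sizes.

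**Our Contributions.** We reprove the whole classification. Its most involved original argument is a dynamic program that counts the caches of each neighborhood and residual capacity, and moves caches between these classes as contents are inserted. This bookkeeping can be avoided. Let each cache cut itself into slots, and let each content ask for slots of its own size. These choices fit together exactly when supply equals demand for every neighborhood and size. The resulting algorithm (Theorem 4) covers four tractability results that previously had separate proofs.

For the lower bounds, subdividing the edges of a graph replaces two reductions from satisfiability, one of which required variable and clause gadgets. Table 1 compares the proofs. The only external results we use are the hardness of five standard problems.

| Result of Ganian et al. | Original argument | Argument here |
|---|---|---|
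| Theorem 1 | enumeration of allocations | slots (Theorem 4) |
| Corollary 2 | deletion rule for caches, then enumeration | slots (Theorem 4) |
| Theorem 4 | dynamic program over changing classes of caches | slots (Theorem 4) |
| Corollary 6 | merging caches, then a second dynamic program | slots (Theorem 4) |
| Theorem 3 | that second dynamic program | same idea, as a case of Lemma 2 |
| Theorem 7 | reduction from not-all-equal SAT | subdivision (Lemma 5) |
| Theorem 13 | gadget reduction from planar SAT | subdivision (Lemma 5) |
| Results 8–11 | two packing reductions, each then modified | one packing identity (Lemma 6) |

*Table 1: The original arguments, numbered as in arXiv:2412.16585, and their replacements.*

The proof of the classification occupies Sections 3 and 4. Sections 5 and 6 prove the supplementary results. For two of these, on subdivided stars and on interreducibility, we retain the original constructions.

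Section 6 also goes further and shows that caching with variable sizes is FPT parameterized by the number of users plus the maximum capacity. Ganian et al. left this case open, and we know of no earlier solution. The same argument gives the theorem of Pintér and Stangl.

## 2 Setup and Problem Definitions

Write $[n]=\{1,\dots,n\}$. A network is a bipartite graph $G$ between a set $\mathcal C$ of caches and a set $\mathcal U$ of users, with neighborhoods denoted by $N(\cdot)$. Each cache $c$ has a capacity $\kappa(c)\in\mathbb Z^+$, and each content $s$ of a catalog $\mathcal S$ has a size $\sigma(s)\in\mathbb Z^+$.

A user $u$ has a weight $w(u)\in\mathbb Q^+$ and requests $s$ with rational probability $p_{us}$. We work with the *demands* $\delta(u,s):=w(u)p_{us}$. Conversely, any non-negative rational demands that are not all zero define a user, whose weight is their sum.

An *allocation* $Z$ stores a set $Z(c)\subseteq\mathcal S$ in each cache $c$. It is *feasible* if each $Z(c)$ has total size at most $\kappa(c)$. If $X_s$ denotes the set of caches storing $s$, then the *cache hit rate* is

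$$CH(Z)=\sum_{s\in\mathcal S}\ \sum_{u\in N(X_s)}\delta(u,s).\tag{1}$$

The *optimum* is the largest hit rate of a feasible allocation.

> **Network-Caching**
>
> **Input:** A network, a catalog, capacities, sizes, demands, and $\ell\in\mathbb Q^+$.
>
> **Question:** Is the optimum at least $\ell$?

The problem is called HomNC if all sizes are $1$, HetNC-U if they are encoded in unary, and HetNC-B if they are encoded in binary. Each variant is a special case of the next.

The six parameters are $C=|\mathcal C|$, $U=|\mathcal U|$, $S=|\mathcal S|$, the maximum capacity $K$, the maximum degree $\Delta$ of $G$, and the maximum number $\lambda$ of contents demanded by one user. We write $\mathrm{vc}$ for the vertex cover number of $G$.

We may repeatedly delete isolated vertices, users without demands, and contents that are undemanded or larger than $K$. We may also cap each capacity at $\sum_s\sigma(s)$. These steps preserve the optimum and increase no parameter, and the instance is trivial if nothing remains. Our algorithms assume that they have been applied. In particular, $K\le|I|$ in HetNC-U and $K\le S$ in HomNC.

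**Theorem 1** (Ganian et al., 2025).

- **(a)** *HetNC-B is FPT parameterized by $C+S$, and by $U+S$.*
- **(b)** *HetNC-U is XP parameterized by $U+K$, and HomNC is XP parameterized by $U$.*
- **(c)** *HetNC-U is XP parameterized by $C$, and FPT parameterized by $C+K$.*
- **(d)** *HomNC is NP-hard on instances with $S=\lambda=2$, $K=1$, and $\Delta=3$.*
- **(e)** *HetNC-U is NP-hard, and W[1]-hard parameterized by $C$, both on instances with $U=1$ and on instances with $\lambda=1$.*
- **(f)** *HetNC-B is NP-hard both on instances with $C=U=1$ and on instances with $C=\lambda=1$.*

These are all the bounds underlying the three complexity landscapes in Figure 1 of their paper. The other entries follow because algorithms pass to larger parameters and more special variants, while hardness passes in the opposite direction.

## 3 Upper Bounds: Cutting Caches into Slots

All our algorithms solve one auxiliary problem. A *menu* is a finite subset of $\mathbb Z^d$ that contains $0$.

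> **Balanced Selection**
>
> **Input:** Menus $M_1,\dots,M_n$ and value functions $v_i\colon M_i\to\mathbb Q$.
>
> **Task:** Select $x_i\in M_i$ for each $i$ so that the selection is *balanced*, i.e., $\sum_i x_i=0$, and its *value* $\sum_i v_i(x_i)$ is maximum.

This is a form of combinatorial $n$-fold integer programming (Knop et al., 2020; Gupta et al., 2025). We only need the classical dynamic program over partial sums (cf. Papadimitriou, 1981).

**Lemma 2.** *Given the menus and explicitly listed sets $W_1,\dots,W_n\subseteq\mathbb Z^d$, one can find in polynomial time a best balanced selection among those with $x_1+\dots+x_i\in W_i$ for all $i$, if there is one.*

*Proof.* Let $W_0=\{0\}$, and take a vertex $(i,z)$ for each $0\le i\le n$ and $z\in W_i$. For $x\in M_i$, draw an arc of length $v_i(x)$ from $(i-1,z)$ to $(i,z+x)$ whenever both vertices exist. The selections in question are exactly the paths from $(0,0)$ to $(n,0)$, and value equals length. The digraph is acyclic, so a longest such path can be found in polynomial time. ∎

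The *type* of a cache $c$ is its neighborhood $N(c)$. Let $\mathcal T$ be the set of types and $\mathcal Q$ the set of content sizes, and put $t=|\mathcal T|$ and $q=|\mathcal Q|$. We use one coordinate, with unit vector $e_{T,j}$, for each $(T,j)\in\mathcal T\times\mathcal Q$. The *slot menus* consist of one menu per content and one per cache.

- A content $s$ chooses the set $P\subseteq\mathcal T$ of types in which it is stored. This gives the vector $\sum_{T\in P}e_{T,\sigma(s)}$, of value $\sum_{u\in\bigcup P}\delta(u,s)$.
- A cache $c$ chooses a number $a_j\in\{0,\dots,S\}$ of slots of each size $j\in\mathcal Q$, subject to $\sum_j j\,a_j\le\kappa(c)$. This gives the vector $-\sum_j a_j\,e_{N(c),j}$, of value $0$.

The choices of a cache are the cutting patterns of Gilmore and Gomory (1961). Letting each content choose its locations follows Ganian et al. (2025) and Pintér and Stangl (2026).

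**Lemma 3.** *The optimum equals the maximum value of a balanced selection from the slot menus.*

*Proof.* Take a feasible allocation and delete duplicates until no content is stored in two caches of the same type. This preserves the hit rate. Let each content choose the types that store it, and let each cache choose one slot of size $\sigma(s)$ for each content $s$ it stores. In coordinate $(T,j)$, the contents and the caches count the same stored copies with opposite signs. So the selection is balanced, and by (1) its value is the hit rate.

Conversely, take a balanced selection. For each $(T,j)$, the contents of size $j$ that chose $T$ are as numerous as the slots of size $j$ in caches of type $T$. Place these contents in these slots by any bijection. The allocation is feasible and stores every content in exactly the types it chose. By (1), its hit rate is the value of the selection. ∎

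**Theorem 4.** *HetNC-B with $t$ cache types and $q$ distinct content sizes can be solved in time $(S+1)^{O(tq)}\cdot|I|^{O(1)}$.*

*Proof.* Each slot menu is built by listing at most $2^t$ or $(S+1)^q$ choices. Order the menus with the contents first. Along a balanced selection, each coordinate of the partial sum rises to at most $S$ and then falls to $0$. Apply Lemmas 2 and 3 with $W_i=\{0,\dots,S\}^{tq}$. ∎

*Proof of Theorem 1(a)–(c).* We have $t\le\min\{C,2^U\}$ and $q\le\min\{S,K\}$, and $q=1$ in HomNC. Substituting these bounds in Theorem 4 gives (a) and (b).

For (c), we use one coordinate per cache, as Ganian et al. do. A content $s$ chooses $X\subseteq\mathcal C$, giving the vector $\sigma(s)\sum_{c\in X}e_c$ of value $\sum_{u\in N(X)}\delta(u,s)$. A cache $c$ chooses a load $a\in\{0,\dots,\kappa(c)\}$, giving the vector $-a\,e_c$ of value $0$. Balanced selections are precisely feasible allocations together with their loads, and value equals hit rate.

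With the contents first, all partial sums lie in $\{0,\dots,K\}^C$. Lemma 2 therefore takes time $(K+1)^{O(C)}\cdot|I|^{O(1)}$. As $K\le|I|$, both claims follow. ∎

Both algorithms also produce an optimal allocation.

## 4 Lower Bounds: Coloring and Packing

Our first construction treats contents as colors, as did the reduction of Shanmugam et al. (2013). A similar link to graph cuts appears in work on sensor coverage (Deshpande et al., 2011).

> **Max $k$-Cut**
>
> **Input:** A graph $F=(V,E)$ and an integer $r$.
>
> **Question:** Can $V$ be colored with $k$ colors so that at least $r$ edges have differently colored ends?

**Lemma 5.** *For fixed $k$, Max $k$-Cut reduces in polynomial time to HomNC with $S=\lambda=k$ and $K=1$, on the network obtained by subdividing every edge of $F$ once.*

*Proof.* The vertices of $F$ are caches of capacity $1$, the subdividing vertices are users, and the colors are contents. All demands equal $1$. Filling an empty cache never lowers the hit rate, so it suffices to consider allocations that are colorings of $V$. A user contributes $2$ if the ends of its edge have different colors, and $1$ otherwise. Set $\ell=|E|+r$. ∎

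*Proof of Theorem 1(d).* Max $2$-Cut is NP-hard on cubic graphs (Yannakakis, 1978; see also Alimonti and Kann, 1997). Apply Lemma 5. ∎

The second construction combines the packing reductions of Ganian et al. by making demand equal to size.

**Lemma 6.** *Given items of positive integer sizes $a_1,\dots,a_n$ and $b\le n$ bins of capacity $B$, one can construct in polynomial time a caching instance with these content sizes and $C=b$ whose optimum is the largest total size of items that can be packed. One can additionally require either $U=1$ or $\lambda=1$.*

*Proof.* The items are contents, the bins are caches, and every user is adjacent to every cache. Create a demand of $a_i$ for each item $i$. Give these demands all to one user, or each to a separate user. In both cases, the hit rate is the total size of the distinct contents stored, and duplicate copies can be discarded. ∎

*Proof of Theorem 1(e) and (f).* Unary Bin Packing asks whether all items can be packed, with sizes given in unary. We may assume $b\le n$. This problem is NP-hard, and W[1]-hard parameterized by $b$ (Jansen et al., 2013). Lemma 6 with $\ell=\sum_i a_i$ gives (e).

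Subset Sum asks whether some items have total size exactly $B$, with numbers given in binary, and is NP-hard (Garey and Johnson, 1979). Lemma 6 with $b=1$ and $\ell=B$ gives (f). ∎

This completes the proof of Theorem 1.

## 5 Structural Parameters

Ganian et al. showed that HomNC is NP-hard on planar networks with $K=1$, $\lambda=3$, and $\Delta=5$. Lemma 5 gives this with a smaller degree and a catalog of constant size.

**Theorem 7.** *HomNC is NP-hard on planar networks with $K=1$, $S=\lambda=3$, and $\Delta\le4$.*

*Proof.* Deciding $3$-colorability is NP-hard on planar graphs of maximum degree at most $4$ (Garey et al., 1976). Apply Lemma 5 with $k=3$ and $r=|E|$. Subdivision preserves planarity and the degree bound. ∎

To obtain $\Delta=5$ exactly, add a user with five private unit caches and demand $1$ for one content, and raise $\ell$ by $1$.

For their other structural result, we use their own reduction from the following problem. It contains Vertex Cover, so it is NP-hard, and it is W[1]-hard parameterized by $k$ (Guo et al., 2007).

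> **Maximum $k$-Vertex Cover**
>
> **Input:** A graph $F=(V,E)$ and positive integers $k$ and $r$.
>
> **Question:** Does some set of at most $k$ vertices meet at least $r$ edges?

**Theorem 8** (Ganian et al., 2025). *On once-subdivided stars with $\lambda=2$, HomNC is NP-hard, and W[1]-hard parameterized by $K$.*

*Proof.* The catalog is $V$, and there is a central cache of capacity $k$. Each edge $xy$ becomes a user with demand $1$ for each of $x$ and $y$, adjacent to the center and to a private unit cache. Suppose the center stores $V'$. With the best use of its private cache, this user contributes $2$ if $xy$ meets $V'$, and $1$ otherwise. Set $\ell=|E|+r$, and note that $K=k$. ∎

Call two vertices *twins* if they have the same neighborhood. As there are no isolated vertices, twins lie on the same side of $G$. A vertex outside a vertex cover has its neighborhood inside that cover, so

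$$t\le\text{number of twin classes}\le \mathrm{vc}+2^{\mathrm{vc}}.\tag{2}$$

Hence Theorem 4 also shows that HomNC is XP parameterized by $\mathrm{vc}$.

## 6 Interreducibility: Closing the Open Cases

We first recover the interreducibility theorem. The merging and splitting operations are those of Ganian et al. Starting from the smallest of the six parameters shortens their case analysis.

**Theorem 9** (Ganian et al., 2025). *The parameterizations of HomNC by $C$, $U$, $U+K$, $C+U$, $C+\lambda$, and $\mathrm{vc}$ are equivalent under polynomial-time parameterized reductions.*

*Proof.* Each of the six parameters is at least $\mathrm{vc}$, and is bounded above by one of $C+U$, $U+K$, and $C+\lambda$. So it suffices to reduce from $\mathrm{vc}$ to these three.

With unit sizes, a class of twin caches affects the optimum only through its total capacity. A class of twin users affects it only through its total demand for each content. Merge every class into one vertex, adding up capacities or demands. By (2), the new value of $C+U$ is bounded by a function of the original $\mathrm{vc}$. To bound $U+K$, next split each cache into unit caches. To bound $C+\lambda$, instead split each user into one user per demanded content. ∎

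The rest of this section is not needed for any result above. We show that the slot menus also yield fixed-parameter tractability.

The method is an elementary version of augmentation for $n$-fold integer programs (Hemmecke et al., 2013). The next lemma is a crude form of the known bounds on Graver basis elements (see Eisenbrand et al., 2018).

**Lemma 10.** *Let $m\ge1$ be an integer. Every finite family of vectors in $\{-m,\dots,m\}^d$ with sum $0$ can be partitioned into groups that each have sum $0$ and at most $(2m)^{2^d-1}$ members.*

*Proof.* We use induction on $d$. For $d=0$, take singletons.

For $d\ge1$, consider first only the first coordinates. List them by taking a negative number whenever the running sum is positive, and a non-negative number otherwise. This is possible because their total is $0$. The running sum stays among the $2m$ values $1-m,\dots,m$. If there are more than $2m$ numbers, then two of the first $2m+1$ running sums agree, so some non-empty block of at most $2m$ numbers has sum $0$. Remove this block and repeat.

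This partitions the family into blocks of at most $2m$ vectors. Each block sum has first coordinate $0$ and other entries of absolute value at most $2m^2$. Apply the induction hypothesis to the block sums. Each resulting group contains at most $2m\cdot(4m^2)^{2^{d-1}-1}=(2m)^{2^d-1}$ original vectors. ∎

**Theorem 11.** *HetNC-U is FPT parameterized by $t+K$, where $t$ is the number of cache types.*

*Proof.* Let $M_1,\dots,M_n$ be the slot menus. They have dimension $d=tq\le tK$. Since every $a_j$ is at most $K$, each menu is built by listing at most $2^t$ or $(K+1)^K$ choices. Two vectors of one menu differ by at most $K$ in each coordinate. Put $g=(2K)^{2^d-1}$.

An *$i$-selection* is a balanced selection that takes $0$ from every menu after the $i$-th. The only $0$-selection is the zero selection. We compute a best $i$-selection from a best $(i-1)$-selection $x$, for $i=1,\dots,n$.

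Let $y$ be a best $i$-selection. Apply Lemma 10 to the differences $y_k-x_k$, for $k\in[n]$, and let $J$ be the group of indices containing $i$. Exchange the entries of $x$ and $y$ on $J$, turning $x$ into $x'$ and $y$ into $y'$. Both remain balanced, and their total value is unchanged.

Since $y'_i=x_i=0$, the selection $y'$ is an $(i-1)$-selection and is worth at most as much as $x$. Hence $x'$ is worth at least as much as $y$. Thus $x'$ is a best $i$-selection that differs from $x$ in at most $g$ entries.

It follows that each partial sum of $x'$ lies in the integer box of radius $gK$ around the corresponding partial sum of $x$. Apply Lemma 2 with these boxes, replacing all menus after the $i$-th by $\{0\}$. This finds a best $i$-selection in FPT time, as each box has $(2gK+1)^d$ points. By Lemma 3, the value obtained in round $n$ is the optimum. ∎

**Corollary 12.** *HetNC-U is FPT parameterized by $U+K$. HomNC is FPT under each of the six parameters of Theorem 9.*

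*Proof.* The first claim follows from $t\le2^U$. For the second, split every cache into at most $S$ unit caches. This preserves $t$ and the optimum, and makes $K=1$. By (2) and Theorem 11, HomNC is FPT parameterized by $\mathrm{vc}$, which is the smallest of the six parameters. ∎

The second claim is the theorem of Pintér and Stangl (2026).

## 7 Generalizations and Conclusion

The slot argument uses only one property of the hit rate: it is a sum over the contents, in which each term depends on the set of cache types storing that content. Theorems 4 and 11 therefore extend to every objective of this form whose terms can be computed in polynomial time.

We have aimed for short proofs and have not optimized the dependence on the parameters. For $C+S$, the bound for direct enumeration is better than that of Theorem 4, and $n$-fold algorithms give much better bounds than Lemma 10 does. It would be interesting to determine the best dependence on $t+K$ under the Exponential Time Hypothesis.
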